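\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\noindent{\large\bf A Short Proof of the Error Bound for Deep Conditional Hazard Estimation}

\vspace{.2in}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent{\bf Abstract:}
We give an elementary, self-contained proof of the nonasymptotic error bound of Su, Liu, Yin, Huang and Zhao for the deep neural network estimator of a H\"older smooth log conditional hazard under right censoring. The stochastic error is controlled by a likelihood identity and Jensen's inequality. The approximating network, whose parameters are bounded by one, is built from one zigzag map that both retrieves Taylor coefficients and multiplies. We use no concentration inequality, bit extraction or external approximation theorem, and we obtain a better exponent with narrower networks. The true log hazard is assumed to obey the bound $B$ imposed on the networks, and our constant depends on $B$, the study length and the censoring bound. The original statement calls one constant universal. We show that it cannot be an absolute constant for all network sizes, but that it can be taken to be one for sufficiently large networks.

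\section{Introduction}

In follow-up studies, many event times are known only to exceed a censoring time, and covariate effects are usually described through the conditional hazard. Neural networks make it possible to weaken the structure imposed by the model of Cox (1972). For example, Zhong et al.\ (2022) analyzed a deep partially linear Cox model, and Wu et al.\ (2023) studied neural frailty models. Su et al.\ (2024) left the log hazard unstructured and maximized the likelihood over deep neural networks (DNNs) with parameters in $[-1,1]$. Their Theorem 3.1, a risk bound that is explicit in width, depth, smoothness and dimension, underlies all their inference procedures and is the subject of this paper.

Bounds of this kind have two ingredients. The first is an oracle inequality, commonly derived from empirical process theory or exponential inequalities (van de Geer, 1995; Jiao et al., 2023; Yara and Terada, 2026). The second, and longer, is an approximation theorem. The architecture and prefactor in Su et al.\ (2024) match those of Jiao et al.\ (2023, Theorem 3.3), which builds on Lu et al.\ (2021) and hence on the bit extraction of Bartlett et al.\ (1998). That theorem does not bound the parameters, so it does not by itself supply a member of the required class. Ou et al.\ (2024) obtained parameters bounded by one for univariate Lipschitz functions, and Nagler and Langer (2026) controlled their size for general smoothness. More recently, Nagler (2026) simplified several standard components and attained the optimal uniform rate with parameters bounded by one. His rate is sharper than the one needed here. His construction uses digit extraction, higher-order point fitting and median smoothing, and his theorem leaves the constants in the architecture unspecified. We have not seen the supplement containing the proof of Su et al.\ (2024), so our comparison is with these works.

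Our contributions are threefold. First, we obtain the oracle inequality from an exact identity for the likelihood at the midpoint of two log hazards. The use of Hellinger affinities over a finite net goes back to Barron and Cover (1991) and Zhang (2006), and the identity is an elementary case of the Hellinger process calculus in Jacod and Shiryaev (2003). Second, and this is the main simplification, we construct the approximating network without extracting any digits. The orbit of a suitable point under a continuous zigzag map passes close to any prescribed list of numbers, so iterating the map returns the Taylor coefficients themselves. Piantadosi (2018) and Bou\'e (2019) used this property of chaotic maps to fit data with one parameter. The same map performs multiplication, as in Yarotsky (2017) and Lu et al.\ (2021). Third, we replace the integer smoothness index in the original exponent by the full smoothness, and we correct the claim that the constant in the approximation term is universal.

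Section 2 fixes the model and the estimator. Section 3 states the bound and relates it to the original statement, and Section 4 contains some remarks. The complete proof follows in the supplementary Sections A and B.

\section{Methodology}

\subsection{Deep Neural Networks}

Let $\sigma(y)=\max(y,0)$ act on each coordinate. A DNN of depth $L$ and width vector $\boldsymbol p=(p_0,\ldots,p_{L+1})$ is a function $g(u)=z_L$, where
\[
z_0=W_0u+\nu_0,\qquad z_l=W_l\sigma(z_{l-1})+\nu_l\quad(1\le l\le L),
\]
with $W_l\in\mathbb R^{p_{l+1}\times p_l}$ and $\nu_l\in\mathbb R^{p_{l+1}}$. We take $p_0=p+1\ge2$, $p_{L+1}=1$ and $u=(t,x)\in\Omega=[0,\tau]\times[0,1]^p$. For $B>1$, the class $\G=\G(L,\boldsymbol p,B)$ consists of those DNNs with $\|g\|_\infty\le B$ for which every entry of every $W_l$ and $\nu_l$ lies in $[-1,1]$. Put
\[
\mathcal S=\sum_{l=0}^Lp_{l+1}(p_l+1),\qquad U=L\prod_{l=0}^L(p_l+1),\qquad \bar\tau=\max(\tau,1).
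\]

\subsection{Estimation}

Given a covariate $X$, the survival time $T$ and censoring time $C$ are independent, and $T$ has hazard $e^{g_0(t,X)}$ and density $f(t|X)$ on $[0,\tau]$. The study ends at $\tau$. We observe $n$ independent copies of $Z=(Y,\Delta,X)$, where $Y=\min(T,C,\tau)$ and $\Delta=\one\{T\le\min(C,\tau)\}$. One observation has log-likelihood
\[
l(g;Z)=\Delta g(Y,X)-\int_0^Ye^{g(t,X)}\,dt .
\]
The estimator $\hat g_n$ is any measurable maximizer of $\mathbb P_nl(g;Z)$ over $\G$, where $\mathbb P_n$ is the empirical measure. Since the functions are defined on $\Omega$, the error is measured by
\[
d^2(g,g_0)=E\big[(g-g_0)^2(T,X)\,\one\{T\le\tau\}\big].
\]

\section{Nonasymptotic Error Bound}

Let $\alpha>0$ and $s=\lceil\alpha\rceil-1$; Su et al.\ (2024) write $\lfloor\alpha\rfloor$ for $s$. We work under the following conditions.
\begin{itemize}
\item[(C1)] $\|g_0\|_\infty\le B$, and on $\Omega$,
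\[
\sum_{|\gamma|\le s}\|D^\gamma g_0\|_\infty+\sum_{|\gamma|=s}\sup_{u\ne u'}\frac{|D^\gamma g_0(u)-D^\gamma g_0(u')|}{|u-u'|_\infty^{\alpha-s}}\le B_0 .
\]
\item[(C2)] $X\in[0,1]^p$.
\item[(C3)] The conditional hazard of $C$ is at most $c_2$ before time $\tau$.
\end{itemize}
The original conditions also bound the density of $X$ from above and $P(\Delta=1|X)$ from below. We need neither bound.

\begin{theorem}[Nonasymptotic error bound]\label{main}
Assume (C1)--(C3). Let $N,M$ be positive integers, and suppose that
\begin{equation}\label{arch}
\min_{1\le l\le L}p_l\ge76\,p_0^{s+1}N,\qquad L\ge19(s+1)^2M\lceil\log_2(4M)\rceil .
\end{equation}
There is a constant $c$, depending only on $B$, $\tau$ and $c_2$, such that for every $n\ge1$,
\begin{equation}\label{ours}
\mathbb Ed^2(\hat g_n,g_0)\le c\,\frac{\mathcal S\log(nU)}n+c\,B_0^2\,p_0^{2s}(NM)^{-4\alpha/p_0}.
\end{equation}
\end{theorem}

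Su et al.\ (2024) take width $38(s+1)^2p_0^{s+1}N\lfloor\log_2(8N)\rfloor$ and depth $21(s+1)^2M\lfloor\log_2(8M)\rfloor$, which satisfy (\ref{arch}). Their bound is
\begin{equation}\label{theirs}
\mathbb Ed^2(\hat g_n,g_0)\le c(B)\frac{\mathcal S\log(nU)}n+c_0B_0^2(s+1)^4p_0^{2s+(\alpha\vee1)}(NM)^{-4s/p_0}.
\end{equation}
Because $s<\alpha$, Theorem \ref{main} gives (\ref{theirs}) for all $N,M$ with $c(B)=c_0=c$, a constant free of $n,N,M,p,\alpha$ and $B_0$. It gives (\ref{theirs}) with $c_0=1$ whenever $(NM)^{4(\alpha-s)/p_0}\ge c$.

We have made explicit two conventions that the original statement needs. One is $\|g_0\|_\infty\le B$, without which $\G$ cannot approximate $g_0$. The other is that every hidden layer has the stated width: if $p_1=1$ were allowed, each network would depend on only one linear combination of its inputs.

The original statement also calls $c_0$ universal. If this means an absolute constant valid for all $N,M$, the statement is false. Take $p=\tau=M=1$, $\alpha=2$, uniform $X$ and no censoring before $\tau$. Given $N$, let $g_0\equiv B_0=B=2U$. The original conditions hold, with $P(T\le1|X)\ge1/2$. Parameters in $[-1,1]$ force $|g|\le U$ on $\Omega$, so $d^2(\hat g_n,g_0)\ge B_0^2/8$. Letting $n\to\infty$ in (\ref{theirs}) yields $1/8\le256c_0/N^2$, which fails for large $N$.

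Theorem \ref{main} follows at once from the next two lemmas.

\begin{lemma}[Stochastic error]\label{oracle}
Assume $\|g_0\|_\infty\le B$, (C2) and (C3). There is a constant $c'$, depending only on $B$, $\tau$ and $c_2$, such that for every $g^*\in\G$,
\[
\mathbb Ed^2(\hat g_n,g_0)\le c'\Big\{\frac{\mathcal S\log(nU)}n+d^2(g^*,g_0)\Big\}.
\]
\end{lemma}

\begin{lemma}[Approximation error]\label{approx}
Under (C1), (C2) and (\ref{arch}), some $g^*\in\G$ satisfies
\[
d(g^*,g_0)\le3Be^{6\bar\tau}B_0\,p_0^s(NM)^{-2\alpha/p_0}.
\]
\end{lemma}

\section{Concluding Remarks}

For a fixed model satisfying (C1)--(C3), take equality in (\ref{arch}) with equal hidden widths, $M=1$ and $N\asymp(n/\log n)^{p_0/(4\alpha+2p_0)}$. Then (\ref{ours}) is of order $(\log n/n)^{2\alpha/(2\alpha+p_0)}$ for every $\alpha>0$. In contrast, (\ref{theirs}) does not tend to zero when $\alpha\le1$. We have not optimized $c$, which our proof makes doubly exponential in $B$. The asymptotic normality and testing results of Su et al.\ (2024) require arguments beyond the risk bound, and we make no claim about them.

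\appendix
\section*{Supplementary Materials}

\section{Proof of Lemma \ref{oracle}}

For $g\in\G$, write $\phi=g-g_0$ and $\ell_g=l(g;Z)-l(g_0;Z)$. Put $\eta=\exp\{-\tau(e^B+c_2)\}$ and $\rho=\eta^2e^{-2B}/8$.

\medskip\noindent{\bf Step 1: Two likelihood inequalities.} We claim that
\begin{equation}\label{two}
-E\ell_g\le e^{2B}d^2(g,g_0),\qquad Ee^{\ell_g/2}\le e^{-\rho d^2(g,g_0)}.
\end{equation}
For bounded $F$, both $E\int_0^Y(Fe^{g_0})(t,X)\,dt$ and $E\{\Delta F(Y,X)\}$ equal
\[
E\int_0^\tau F(t,X)f(t|X)P(C\ge t|X)\,dt .
\]
Taking $F=e^\phi-1$ gives $-E\ell_g=E\{\Delta(e^\phi-1-\phi)(Y,X)\}$. The first inequality follows because $|\phi|\le2B$.

For the second, let $\bar g=(g+g_0)/2$. Expanding the square shows that
\[
\tfrac12\ell_g=\ell_{\bar g}-H(Y,X),\qquad H(y,x)=\frac12\int_0^y\big(e^{g(t,x)/2}-e^{g_0(t,x)/2}\big)^2dt .
\]
Now $e^{\ell_{\bar g}}$ is the likelihood ratio of the model with hazard $e^{\bar g}$ and the same law of $(C,X)$. Write $E_{\bar g}$ for expectation in that model, in which $Y=\tau$ has probability at least $\eta$ given $X$. Since $0\le H\le\tau e^B$, we also have $1-e^{-H}\ge He^{-H}\ge\eta H$. Therefore
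\[
1-Ee^{\ell_g/2}=E_{\bar g}\{1-e^{-H(Y,X)}\}\ge\eta^2EH(\tau,X)\ge\frac{\eta^2e^{-B}}8E\int_0^\tau\phi^2(t,X)\,dt\ge\rho\,d^2(g,g_0).
\]
The last two inequalities use the mean value theorem and $f\le e^B$. This proves (\ref{two}).

\medskip\noindent{\bf Step 2: A finite net.} We use the standard count (Schmidt-Hieber, 2020, Lemma 5). Let $\Pi_l=\bar\tau\prod_{j\le l}(p_j+1)$. By induction, $|z_l|_\infty\le\Pi_l$ on $\Omega$. If every parameter moves by at most $\delta$ within $[-1,1]$, the change $e_l$ of $z_l$ in sup-norm satisfies $e_l\le p_le_{l-1}+\delta\Pi_l$, with $e_{-1}=0$. Hence $e_L\le(L+1)\delta\Pi_L\le2\bar\tau U\delta$.

Divide $[-1,1]^{\mathcal S}$ into at most $(5\bar\tau nU)^{\mathcal S}$ cubes of side at most $1/(2\bar\tau nU)$. From each cube that contains the parameters of a member of $\G$, choose one such member. The chosen set $\mathcal N$ is a $1/n$-net of $\G$ in sup-norm.

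\medskip\noindent{\bf Step 3: Jensen's inequality.} Let $\tilde g$ be the first element of $\mathcal N$ within $1/n$ of $\hat g_n$. By independence and (\ref{two}),
\[
\mathbb E\exp\Big\{\frac n2\mathbb P_n\ell_{\tilde g}+n\rho d^2(\tilde g,g_0)\Big\}\le\sum_{g\in\mathcal N}\Big(e^{\rho d^2(g,g_0)}Ee^{\ell_g/2}\Big)^n\le|\mathcal N| .
\]
On $\G$, the map $g\mapsto l(g;Z)$ is Lipschitz in sup-norm with constant $1+\tau e^B$. As $\hat g_n$ is a maximizer, $\mathbb P_n\ell_{\tilde g}\ge\mathbb P_n\ell_{g^*}-(1+\tau e^B)/n$. Jensen's inequality and (\ref{two}) now give
\[
\rho\,\mathbb Ed^2(\tilde g,g_0)\le\frac{\mathcal S\log(5\bar\tau nU)+1+\tau e^B}n+e^{2B}d^2(g^*,g_0).
\]
Since $d^2(\hat g_n,g_0)\le2d^2(\tilde g,g_0)+2/n^2$ and $\log(nU)\ge1$, the lemma follows. \qed

\section{Proof of Lemma \ref{approx}}

Put
\[
\eps=(NM)^{-2\alpha/p_0},\quad J=p_0^{s+1},\quad w=38JN,\quad q=2N,\quad r=(s+1)\lceil\log_2(4M)\rceil .
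\]
There are at most $1+p_0+\cdots+p_0^s\le J$ multi-indices $\gamma$ with $|\gamma|\le s$. Since $p_0\ge2$, $w\ge4p_0N$ and $\lceil\log_2(4M)\rceil\ge2$,
\begin{equation}\label{sizes}
1/\eps\le(NM)^{s+1},\qquad q^r\ge(4NM)^{s+1},\qquad w^r\ge p_0(NM)^{2s+2}.
\end{equation}

\subsection{Two Auxiliary Lemmas}

A \emph{block} is a map $z\mapsto V\sigma(Az+\nu)$ with at most $w$ inputs, $w$ hidden units and $w$ outputs. Its \emph{entries} are those of $V$, $A$ and $\nu$. A block can carry a number $y=\sigma(y)-\sigma(-y)$ forward with two units, and can produce a constant with one. The following rescaling, of the kind used by Ou et al.\ (2024), exchanges large entries for depth.

\begin{lemma}[Rescaling]\label{scale}
Let a real-valued $F$ be a composition of blocks, the $j$th having entries bounded in absolute value by $w^{r_j}$, where $r_j$ is a positive integer. Then $F$ is a DNN with parameters in $[-1,1]$, for any hidden widths at least $2w$ and any depth at least $\sum_j(2r_j+2)$.
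\end{lemma}

\begin{proof}
Represent block $j$ by two layers: its hidden units, and the positive and negative parts of its outputs. Both layers have parameters bounded by $w^{r_j}$. Divide each layer's weights by its bound, and its shifts by the product of the bounds up to and including that layer. By positive homogeneity of $\sigma$, the last layer now holds $w^{-t}\sigma(F)$ and $w^{-t}\sigma(-F)$, where $t=2\sum_jr_j$.

Replace each of these two units by $w$ copies. A further layer of $2w$ units, each summing the $w$ copies of its own kind, multiplies the values by $w$. After $t$ such layers, output $\sigma(F)-\sigma(-F)$. Identity layers and zero units fill any remaining depth and width.
\end{proof}

Let $y_j=-1+2j/q$ for $0\le j\le q$, and let $Q(y)=1-y^2$. On $[-1,1]$, let $\zeta$ and $R$ be the piecewise linear functions with these knots and with $\zeta(y_j)=(-1)^j$, $R(y_j)=Q(y_j)$. Both are combinations of $1$ and the $q$ units $\sigma(y-y_j)$, $j<q$, with coefficients bounded by $2q$. Write $\zeta^j$ for the $j$th iterate of $\zeta$, and define
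\[
\tilde Q=\sum_{j=0}^{r-1}q^{-2j}R\circ\zeta^j,\qquad a\otimes b=\tilde Q\Big(\frac{a-b}2\Big)-\tilde Q\Big(\frac{a+b}2\Big).
\]

\begin{lemma}[Zigzag map]\label{zig}
(a) For any $a_0,\ldots,a_{M-1}\in[-1,1]$, there is a \emph{seed} $\theta\in[-1,1]$ with $|\zeta^{rj}(\theta)-a_j|\le2q^{-r}$ for $0\le j<M$.

(b) For $a,b\in[-1,1]$, we have $a\otimes b\in[-1,1]$ and $|a\otimes b-ab|\le q^{-2r}$.
\end{lemma}

\begin{proof}
(a) Divide $[-1,1]$ into $q^r$ equal closed intervals; $\zeta^r$ maps each onto $[-1,1]$. Set $\theta_{M-1}=a_{M-1}$. Working backwards, choose $\theta_j$ in an interval containing $a_j$ so that $\zeta^r(\theta_j)=\theta_{j+1}$. Take $\theta=\theta_0$.

(b) Between adjacent knots with midpoint $\bar y$, we have $Q(y)-R(y)=q^{-2}-(y-\bar y)^2$ and $\zeta(y)=\pm q(y-\bar y)$. Thus $R=Q-q^{-2}Q\circ\zeta$, and the sum telescopes to $\tilde Q=Q-q^{-2r}Q\circ\zeta^r$. As $R\ge0$, this gives $0\le\tilde Q\le1$ and $0\le Q-\tilde Q\le q^{-2r}$. Finally, $Q((a-b)/2)-Q((a+b)/2)=ab$.
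\end{proof}

We also use the truncation to $[-b,b]$, namely $\chi_b(y)=\sigma(y+b)-\sigma(y-b)-b$. It provides a gate with four units:
\[
G(y,t):=\chi_1(y+2t)-\chi_1(2t)=y\,\one\{t=0\}\qquad(|y|\le1,\ t\in\mathbb Z).
\]

\subsection{Construction of the Network}

Let $\kappa=p_0^se^{6\bar\tau}$. If $B_0\kappa\eps\ge1$, then $g^*=0$ suffices, because $\|g_0\|_\infty\le B$. Assume therefore that $B_0\kappa<1/\eps$. As in Lu et al.\ (2021), the network evaluates the Taylor polynomial of $g_0$ at a nearby grid point.

\medskip\noindent{\bf Step 1: Find the grid point.} Let $K$ be the integer part of $(NM)^{2/p_0}$, so that $K\le NM$, and let $h=\bar\tau/K$. For a shift $\xi\in[0,1]$ and $u\in\Omega$, define $k=(k_1,\ldots,k_{p_0})$ by
\[
k_i=\sum_{j=1}^{K-1}\one\{u_i/h-j-\xi\ge0\}.
\]
Then $0\le u_i-hk_i\le2h$, $hk\in\Omega$, and $v:=(u-hk)/\bar\tau\in[0,1]^{p_0}$.

With $\delta=\eps^2/p_0$, replace each indicator $\one\{y\ge0\}$ by $\{\sigma(y+\delta)-\sigma(y)\}/\delta$. This is exact unless $-\delta<y<0$. Call $u$ \emph{good} if all the replacements are exact. For each $u$, the shifts making it not good have Lebesgue measure at most $p_0\delta$. By Fubini's theorem, we may fix $\xi$ so that
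\begin{equation}\label{bad}
P\{T\le\tau,\ (T,X)\text{ is not good}\}\le\eps^2 .
\end{equation}
(Bauer and Kohler, 2019, shift a grid for the same purpose.) We compute $k$ in $M$ blocks, each carrying $u$ and adding at most $N$ terms to each running sum. Steps 2--4 describe the computation at good points, and $v$ is carried throughout them.

\medskip\noindent{\bf Step 2: Fetch the seeds.} Number the grid points by $m=\sum_iK^{i-1}k_i<(NM)^2$, and write
\[
m=NMm_1+Mm_2+m_3,\qquad 0\le m_1<NM,\quad0\le m_2<N,\quad0\le m_3<M .
\]
For each $(m_1,m_2,\gamma)$, use Lemma \ref{zig}(a) to fix a seed $\theta_{m_1m_2\gamma}$ for the $M$ numbers $D^\gamma g_0(hk)/B_0$ indexed by $m_3$. Use zero for any index that corresponds to no grid point in $\Omega$.

For integers $m,t$, we have $\one\{m\ge t\}=\sigma(m-t+1)-\sigma(m-t)$. The number $m_1$ and the at most $NJ$ seeds $\theta_{m_1i\gamma}$, $0\le i<N$, are step functions of $m$. They are combinations of the same $NM$ indicators $\one\{m\ge NMj\}$, $0\le j<NM$, with coefficients in $[-2,2]$. Compute them all in $M$ blocks, each adding the contributions of $N$ indicators. One more block computes
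\[
m_2=\sum_{i=1}^{N-1}\one\{m-NMm_1\ge Mi\},\qquad m_3=m-NMm_1-Mm_2,
\]
and another selects $\theta_{m_1m_2\gamma}=\sum_{i=0}^{N-1}G(\theta_{m_1i\gamma},m_2-i)$ for every $\gamma$.

\medskip\noindent{\bf Step 3: Follow the orbits.} In parallel over $\gamma$, start from $y=\theta_{m_1m_2\gamma}$, with a common counter $t=m_3$. Repeat the following round $M$ times: add $G(y,t)$ to a running sum, then replace $(y,t)$ by $(\zeta^r(y),t-1)$. A round takes $r$ blocks, the first of which also evaluates the gate. The final sum is $\zeta^{rm_3}(\theta_{m_1m_2\gamma})$. It lies in $[-1,1]$ and is within $2q^{-r}$ of $D^\gamma g_0(hk)/B_0$.

\medskip\noindent{\bf Step 4: Multiply.} Using $\otimes$, multiply this number successively by the $|\gamma|\le s$ factors of $v^\gamma$. One product takes $r$ blocks, which iterate $\zeta$ on two arguments and accumulate the terms of $\tilde Q$. All factors lie in $[-1,1]$, so the errors add. By (\ref{sizes}), the result $z_\gamma$ satisfies
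\begin{equation}\label{coef}
|z_\gamma-v^\gamma D^\gamma g_0(hk)/B_0|\le(s+2)q^{-r}\le\eps .
\end{equation}

\medskip\noindent{\bf Step 5: Sum and truncate.} With $b=\|g_0\|_\infty\le\min(B,B_0)$, the last block outputs
\[
g^*(u)=\chi_b\Big(B_0\sum_{|\gamma|\le s}\frac{\bar\tau^{|\gamma|}}{\gamma!}z_\gamma\Big).
\]
Here $\sum_{|\gamma|\le s}\bar\tau^{|\gamma|}/\gamma!=\sum_{j\le s}(p_0\bar\tau)^j/j!\le\kappa$, so the entries of this block are at most $1/\eps$.

\subsection{Size and Accuracy}

The table counts the blocks, including the units that carry values forward.
\begin{center}
\begin{tabular}{cccc}\hline
Step&Blocks&Bound on hidden units&Bound on entries\\\hline
1&$M$&$2p_0N+4p_0$&$p_0(NM)^{2s+2}$\\
2&$M+2$&$4JN+2N+2p_0+4$&$2(NM)^2$\\
3&$Mr$&$J(q+6)+2p_0+3$&$2q$\\
4&$sr$&$J(2q+2)+2p_0+1$&$2q$\\
5&$1$&$3$&$1/\eps$\\\hline
\end{tabular}
\end{center}
Every unit count is at most $w$, and no block has more than $3JN+2p_0\le w$ inputs or outputs. The entries are at most $w$ in Steps 3 and 4, and at most $w^r$ elsewhere by (\ref{sizes}). Since $r\ge2$ and $M+s\le(s+1)M$, the depth required by Lemma \ref{scale} is
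\[
(2M+3)(2r+2)+4(M+s)r\le15Mr+4(s+1)Mr\le19(s+1)Mr\le L .
\]
The required width is $2w=76p_0^{s+1}N$. Also $|g^*|\le b\le B$ at every input, good or not. Hence $g^*\in\G$.

By (C1) and $2h\le4\bar\tau(NM)^{-2/p_0}$, the Taylor polynomial of degree $s$ at $hk$ differs from $g_0(u)$ by at most
\[
B_0(2h)^\alpha\sum_{|\gamma|=s}\frac1{\gamma!}\le B_0p_0^s\frac{(4\bar\tau)^{s+1}}{s!}\,\eps\le B_0p_0^s\,4\bar\tau e^{4\bar\tau}\eps\le B_0\kappa\eps .
\]
At good points, (\ref{coef}) shows that the argument of $\chi_b$ is within $B_0\kappa\eps$ of this polynomial. Truncation does not increase the distance to $g_0(u)$, so $|g^*-g_0|\le2B_0\kappa\eps$ there. Elsewhere $|g^*-g_0|\le2B_0$. By (\ref{bad}),
\[
d^2(g^*,g_0)\le4B_0^2\kappa^2\eps^2+4B_0^2\eps^2\le(3BB_0\kappa\eps)^2 .
\]
This proves Lemma \ref{approx}, and with it Theorem \ref{main}. \qed

\vspace{.2in}
\noindent{\large\bf References}
\begin{description}
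\item Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. {\it IEEE Transactions on Information Theory} {\bf 37}, 1034--1054.
\item Bartlett, P. L., Maiorov, V. and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. {\it Neural Computation} {\bf 10}, 2159--2173.
\item Bauer, B. and Kohler, M. (2019). On deep learning as a remedy for the curse of dimensionality in nonparametric regression. {\it The Annals of Statistics} {\bf 47}, 2261--2285.
\item Bou\'e, L. (2019). Real numbers, data science and chaos: How to fit any dataset with a single parameter. arXiv:1904.12320.
\item Cox, D. R. (1972). Regression models and life-tables. {\it Journal of the Royal Statistical Society: Series B} {\bf 34}, 187--220.
\item Jacod, J. and Shiryaev, A. N. (2003). {\it Limit Theorems for Stochastic Processes}. 2nd ed., Springer, Berlin.
\item Jiao, Y., Shen, G., Lin, Y. and Huang, J. (2023). Deep nonparametric regression on approximate manifolds: Nonasymptotic error bounds with polynomial prefactors. {\it The Annals of Statistics} {\bf 51}, 691--716.
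\item Lu, J., Shen, Z., Yang, H. and Zhang, S. (2021). Deep network approximation for smooth functions. {\it SIAM Journal on Mathematical Analysis} {\bf 53}, 5465--5506.
\item Nagler, T. (2026). Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.
\item Nagler, T. and Langer, S. (2026). Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539.
\item Ou, W., Schenkel, P. and B\"olcskei, H. (2024). Three quantization regimes for ReLU networks. arXiv:2405.01952.
\item Piantadosi, S. T. (2018). One parameter is always enough. {\it AIP Advances} {\bf 8}, 095118.
\item Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. {\it The Annals of Statistics} {\bf 48}, 1875--1897.
\item Su, W., Liu, K.-Y., Yin, G., Huang, J. and Zhao, X. (2024). Deep nonparametric inference for conditional hazard function. arXiv:2410.18021.
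\item van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. {\it The Annals of Statistics} {\bf 23}, 1779--1801.
\item Wu, R., Qiao, J., Wu, M., Yu, W., Zheng, M., Liu, T., Zhang, T. and Wang, W. (2023). Neural frailty machine: Beyond proportional hazard assumption in neural survival regressions. arXiv:2303.10358.
\item Yara, A. and Terada, Y. (2026). Nonparametric intensity estimation for covariate-driven Poisson processes using deep learning. arXiv:2611.03552.
\item Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. {\it Neural Networks} {\bf 94}, 103--114.
\item Zhang, T. (2006). From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. {\it The Annals of Statistics} {\bf 34}, 2180--2210.
\item Zhong, Q., Mueller, J. W. and Wang, J.-L. (2022). Deep learning for the partially linear Cox model. {\it The Annals of Statistics} {\bf 50}, 1348--1375.
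\end{description}

\end{document}
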